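\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lst}{\mathcal{L}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Agnostic Online Learning of Parities\\ in Subexponential Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parities on $n$ bits can be learned agnostically from i.i.d.\ examples in time $2^{O(n/\log n)}$. We show that subexponential time also suffices when an adversary chooses the instances and the labels online. For every $c\in[1/n,1/2]$ we obtain regret $O(n^cT^{1-c})$ over $T$ rounds in time $2^{O(n/\log(1/c))}\poly(T)$. In particular, the average regret vanishes after $n^{1+\delta}$ rounds in time $2^{O(n/\log\log n)}$, and after $2^{n^\delta}$ rounds in time $2^{O(n/\log n)}$. These exponents have the same order as those of the classical algorithms for uniform instances with random noise. The result also reduces the number of examples needed for distribution-free agnostic learning in subexponential time.

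The algorithm treats Blum--Kalai--Wasserman elimination as an estimator of a smooth norm. This norm serves as the potential of a weak online learner, which is then boosted.
\end{abstract}

\section{Introduction}

Learning parities with noise is a central problem of computational learning theory, with close ties to coding and cryptography. Without noise, Gaussian elimination learns a parity on $n$ bits online, in polynomial time and with at most $n$ mistakes \cite{HSW}. With noise, even a running time of $2^{o(n)}$ is hard to achieve. Blum, Kalai and Wasserman \cite{BKW} achieved $2^{O(n/\log n)}$ for uniform instances and random noise (the LPN problem). The same bound was later obtained for agnostic noise \cite{FGKP}, and then for agnostic noise under an arbitrary distribution \cite{KMV}.

All three results assume that the examples are independent draws from a fixed distribution. This paper removes that assumption. An adversary presents arbitrary labeled examples one at a time, and the learner must predict nearly as well as the best parity in hindsight. Exponential weights does so in time about $2^n$ per round. To our knowledge, it has remained open whether time $2^{o(n)}$ is possible.

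\paragraph{Why Is the Online Problem Different?}
The algorithms above search a large sample for a few instances that sum to the test point. Their analyses use the fact that the test point is distributed like the sample. Online, the next instance need not resemble the earlier ones. General reductions do not close this gap. If one-way functions exist, efficient PAC learning does not imply efficient online learning \cite{Blum}. Even with an optimization oracle, a generic algorithm for $N$ experts needs time about $\sqrt N$ \cite{HK}, which here is $2^{n/2}$.

\subsection{Main Results}

\paragraph{The Model.}
For $s,x\in\F_2^n$ write $\chi_s(x)=\chi_x(s)=(-1)^{\langle s,x\rangle}$. In round $t=1,\dots,T$ the adversary picks $(x_t,y_t)\in\F_2^n\times\{\pm1\}$, possibly depending on the earlier predictions. The learner sees $x_t$, predicts $\hat y_t\in\{\pm1\}$, and then sees $y_t$. Its \emph{regret} is
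\[
\max_{s\in\F_2^n}\sum_{t=1}^T y_t\chi_s(x_t)-\sum_{t=1}^T y_t\hat y_t ,
\]
which is twice its excess number of mistakes. Running times count operations on real numbers at unit cost, and $\log$ is to base $2$.

\begin{theorem}[Agnostic Online Learning of Parities]\label{thm:main}
For all $n,T$ and all $c\in[1/n,1/2]$ there is a randomized online learner with
\[
\text{expected regret }\ O\big(n^cT^{1-c}\big)
\qquad\text{and running time }\ 2^{O(n/\log(1/c))}\poly(T)
\]
against every adversary. The implied constants and the polynomial are absolute.
\end{theorem}

Three choices of parameters illustrate the trade-off. Fix $\delta\in(0,1)$.
\begin{itemize}
\item If $\omega(n)\le T\le 2^{o(n)}$, then $c=1/\sqrt{\log(T/n)}$ gives regret $o(T)$ in time $2^{o(n)}$. For $T=O(n)$, regret $o(T)$ is impossible with any running time.
\item If $T=n^{1+\delta}$, then $c=1/\sqrt{\log n}$ gives average regret $O(2^{-\delta\sqrt{\log n}})$ in time $2^{O(n/\log\log n)}$.
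\item If $T=2^{n^\delta}$, then $c=n^{-\delta/2}$ gives average regret $O(2^{-n^{\delta/2}})$ in time $2^{O(n/\log n)}$.
\end{itemize}
For longer horizons, restarting preserves both the average regret and the time per round, up to constant factors.

A learner with regret $o(T)$ distinguishes LPN examples of constant noise rate from randomly labeled ones. An exponent of smaller order in the second or third item would therefore improve on the bound of Lyubashevsky \cite{Lyu} or of \cite{BKW}, respectively, for decisional LPN itself.

The theorem also improves the known bounds for i.i.d.\ data.

\begin{corollary}[Distribution-Free Learning from Few Examples]\label{cor:batch}
There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1)$ and $c\in[1/n,1/2]$. Given $m=\lceil n(C/\epsilon)^{1/c}\rceil$ examples from any distribution on $\F_2^n\times\{\pm1\}$, one can output a randomized hypothesis whose expected error exceeds that of the best parity by at most $\epsilon$. Training and evaluation take time $2^{O(n/\log(1/c))}\poly(m)$.
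\end{corollary}

The learner of \cite{KMV} uses $2^{O(n/\log n)}$ examples. For constant $\epsilon$, the corollary lowers this to $2^{n^\delta}$ while keeping time $2^{O(n/\log n)}$, and to $n^{1+\delta}$ in time $2^{O(n/\log\log n)}$.

\paragraph{Elimination as a Norm.}
The correlations of all parities with the data form the function $F=\sum_t y_t\chi_{x_t}$. We show that block elimination estimates a mixed norm $\|F\|$, which approximates $\max_s|F(s)|$ within a large factor $D$. The norm is smooth, so it yields a forecaster with small regret whose predictions lie in $[-D,D]$. Boosting turns these into valid predictions.

The main difficulty is that the estimation error scales with $\|\sum_t\chi_{x_t}\|$. For structured instances this can be as large as $DT$, and compensating for it would cost time at least $2^n$. However, a large value of this norm is witnessed by its gradient, and the same witness shows that the signal in $\|F\|$ is amplified as well. We use such witnesses to divide the rounds into weighted groups in which signal and error have similar scales. The witnesses depend on future instances. We show that they can nevertheless be approximated by members of a subexponential list that is sampled in advance.

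\subsection{Related Work}

The closest work is that of Kalai, Mansour and Verbin \cite{KMV}, who combine elimination with agnostic boosting in the i.i.d.\ setting. Block elimination is due to \cite{BKW}; see also \cite{Wagner}. Lyubashevsky \cite{Lyu} solves LPN from $n^{1+\delta}$ examples in time $2^{O(n/\log\log n)}$ by first forming random sums of examples, and our estimator begins with the same step. Kopparty and Saraf \cite{KS} obtain subexponential algorithms for adversarial errors on random linear codes. Both of these works require random instances. The batch-to-online reductions of \cite{KK,CBS} require all instances in advance, as well as an empirical risk minimizer.

Online agnostic boosting is due to Brukhim, Chen, Hazan and Moran \cite{BCHM}, and boosting by relabeling to \cite{KalaiKanade,Feldman}. Lemma~\ref{lem:boost} is the argument of \cite{BCHM}, specialized to a single weak learner with real-valued predictions.

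We use several other standard ideas. Predicting with a difference of potentials goes back to Cover \cite{Cover}, and smooth norms serve as potentials in the $p$-norm algorithms \cite{GLS}. Sparsifying a Fourier expansion by sampling is as in \cite{BS}. Our reweighting of the instances plays a role similar to that of Forster's transform for halfspaces \cite{Forster}.

\subsection{Organization}
Section~\ref{sec:boost} derives the main results from a weak learner, and Section~\ref{sec:weak} constructs that learner. It relies on the lists built in Section~\ref{sec:lists} and on the estimator of Section~\ref{sec:compute}. The Appendix verifies the analytic properties of the norm.

\section{Reduction to a Weak Learner}\label{sec:boost}

\subsection{Boosting}

\begin{definition}[Weak Learner]\label{def:weak}
A \emph{weak learner} for horizon $T$ sees $x_t$, outputs a real number $g_t$, and then receives $z_t\in[-1,1]$. It has \emph{linear regret} $\rho$ if, for every fixed sequence $x_1,\dots,x_T$ and every rule that chooses $z_t$ from $g_1,\dots,g_t$, with probability at least $1-3/T$,
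\[
\sum_{t=1}^T z_tg_t\ \ge\ \max_s\sum_{t=1}^T z_t\chi_s(x_t)-\rho .
\]
\end{definition}

Such a learner is weak because its outputs may be large. If they range over $[-D,D]$, then scaling them into $[-1,1]$ retains only a $1/D$ fraction of the best correlation.

\begin{proposition}[A Weak Learner for Parities]\label{prop:weak}
Let $1\le a\le n$ be an integer, let $R=2^a$, let $r\ge 8R$ be an integer, and let $T=n\,r^{12R^2}$. There is a weak learner for horizon $T$ with linear regret $9RT/r$ and running time $2^{O(n/a)}\poly(T)$.
\end{proposition}

Algorithm~\ref{alg:boost} boosts a weak learner $\W$. Here $\clip(g)$ is the point of $[-1,1]$ nearest to $g$.

\begin{algorithm}[H]
\caption{Boosting}\label{alg:boost}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Pass $x_t$ to $\W$ and obtain $g_t$.
\STATE Predict a random $\hat y_t\in\{\pm1\}$ with mean $\clip(g_t)$.
\STATE Observe $y_t$. Set $v_t=\mathbf 1[y_tg_t<1]$ and pass $z_t=v_ty_t$ to $\W$.
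\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[cf.\ \cite{BCHM}]\label{lem:boost}
If $\W$ has linear regret $\rho\ge0$ for horizon $T$, then Algorithm~\ref{alg:boost} has expected regret at most $\rho+6$ on every fixed sequence of at most $T$ examples.
\end{lemma}

\begin{proof}
A shorter sequence can be padded with $x_t=0$ and $z_t=0$, so the guarantee of $\W$ applies to it. Considering the cases $v_t=0$ and $v_t=1$ shows that $y_t\clip(g_t)-1\ge v_t(y_tg_t-1)$. When the guarantee holds, every $s$ therefore satisfies
\[
\sum_t\big(y_t\clip(g_t)-1\big)\ \ge\ \sum_t (z_tg_t-v_t)\ \ge\ \sum_t v_t\big(y_t\chi_s(x_t)-1\big)-\rho\ \ge\ \sum_t\big(y_t\chi_s(x_t)-1\big)-\rho .
\]
The last step uses $y_t\chi_s(x_t)\le 1$. The failure event contributes at most $2T\cdot 3/T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

First fix the sequence of examples. Let $u=(T/n)^c$, so that the goal is regret $O(T/u)$. If $u\le2$, any predictions suffice. If $u>2$ and $c>2^{-16}$, run exponential weights over all parities. This has regret $O(\sqrt{nT})=O(T/u)$ and takes time $2^{O(n)}T$.

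Otherwise, let $R=2^a$ be the largest power of two with $R^4\le 1/c$. Then $R\ge16$ and $\frac18\log(1/c)\le a\le n$. Put $r=\lfloor (T/n)^{1/(12R^2)}\rfloor$. Since
\[
(T/n)^{1/(12R^2)}\ \ge\ u^{R^2/12}\ \ge\ u^R\ \ge\ 2^{R-1}u ,
\]
we have $r\ge 8Ru$. Run Algorithm~\ref{alg:boost} with the learner of Proposition~\ref{prop:weak}, restarting every $T_0=nr^{12R^2}\le T$ rounds. The time is $2^{O(n/a)}\poly(T)$, and the expected regret is at most
\[
\lceil T/T_0\rceil\,(9RT_0/r+6)\ \le\ 20RT/r\ =\ O(T/u).
\]

Against an adaptive adversary, obtain each prediction by rerunning this algorithm on the history with fresh coins. This costs a factor $T$ in time. The conditional mean of $\hat y_t$ is then a deterministic function of $x_1,y_1,\dots,y_{t-1},x_t$. These means satisfy the regret bound on every sequence, and hence on the realized one. \qed

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
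Take $T=m$ and a uniform $t\in[m]$. On input $x$, the hypothesis runs the online learner on the first $t-1$ examples and returns its prediction for $x_t=x$. Its expected correlation with the label is $\frac1m\E\sum_t y_t\hat y_t$. By Theorem~\ref{thm:main}, this is at least the correlation of the best parity minus $O((n/m)^c)$.
\end{proof}

\section{The Weak Learner}\label{sec:weak}

For the rest of the paper, fix $a,R,r,T$ as in Proposition~\ref{prop:weak}, and set
\[
b=\lceil n/a\rceil,\qquad D=r^R,\qquad k=\lceil b/\log D\rceil,\qquad p_j=2^jk\quad(0\le j\le a),\qquad K=p_a=Rk .
\]
Then $T=nD^{12R}$ and $D\ge r\ge16$. We also have
\begin{equation}\label{eq:params}
r^K=D^k\le 2^bD,\qquad\text{and hence}\qquad K\le b+\log D\le nD .
\end{equation}

\subsection{The Norm}

Split $s\in\F_2^n$ into blocks $s_1,\dots,s_a$, where block $j$ has $b_j\le b$ bits. For $F:\F_2^n\to\Real$ define
\[
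N_0[F]=|F|,\qquad N_j[F]=\Big(\sum_{s_j}N_{j-1}[F]^{p_j}\Big)^{1/p_j},\qquad \|F\|=N_a[F].
\]
Here $N_j[F]$ is a function of $s$ that depends only on $s_{j+1},\dots,s_a$. Pointwise, $N_0\le N_1\le\dots\le N_a$. Since the exponents double, the norm can also be computed by repeated squaring:
\begin{equation}\label{eq:G}
G_0[F]=F^k,\qquad G_j[F]=\sum_{s_j}G_{j-1}[F]^2 .
\end{equation}
Indeed $|G_j[F]|=N_j[F]^{p_j}$, and in particular $G_a[F]=\|F\|^K$.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(i)] $\|\cdot\|$ is a norm, it is invariant under translations of $s$, and $\|F\|_\infty\le\|F\|\le D\|F\|_\infty$.
\item[(ii)] If $|\alpha_i|\le\beta_i$ for all $i$, then $\|\sum_i\alpha_i\chi_{x_i}\|\le\|\sum_i\beta_i\chi_{x_i}\|$.
\item[(iii)] For $\lambda\ge0$, the function $U_\lambda(F)=(\|F\|^K+\lambda^K)^{1/K}$ is convex and $1$-Lipschitz in $\|\cdot\|$. If $U_\lambda(F)>0$, then for every $H$,
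\[
\frac{U_\lambda(F+H)+U_\lambda(F-H)}2\ \le\ U_\lambda(F)+\frac{K\|H\|^2}{2U_\lambda(F)} .
\]
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\paragraph{Estimating the Norm.}
An \emph{expression} is a list of terms $F=\sum_i\alpha_i\chi_{x_i}$, in which terms with equal $x_i$ are kept separate. We write $F^+=\sum_i|\alpha_i|\chi_{x_i}$. The following lemma is proved in Section~\ref{sec:compute}.

\begin{lemma}\label{lem:estimate}
Let $F$ be an expression with at most $T+1$ terms and $F^+\ne0$, and let $0<\tau\le1/3$. In time $\poly(2^b,T,1/\tau)$ one can compute expressions $P_0,\dots,P_a$, with $P_j$ depending only on $s_{j+1},\dots,s_a$, such that with probability at least $1-\tau$,
\[
\big\|P_j-G_j[F]\big\|_\infty\le\tau\,\|F^+\|^{p_j}\qquad\text{for all } j.
\]
In particular, $P_a$ estimates $\|F\|^K$ within $\tau\|F^+\|^K$.
\end{lemma}

\paragraph{Certificates.}
Call $\psi:\F_2^n\to\Real$ a \emph{certificate} if $\sum_i\alpha_i\psi(x_i)\le\|\sum_i\alpha_i\chi_{x_i}\|$ for every expression. The constant $1$ is a certificate, since $F(0)\le\|F\|$. Translating an expression by $s$ multiplies $\alpha_i$ by $\chi_s(x_i)$ and preserves the norm. Every certificate therefore satisfies
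\begin{equation}\label{eq:cert}
\Big\|\sum_i\alpha_i\chi_{x_i}\Big\|\ \ge\ \sum_i\alpha_i\,\chi_s(x_i)\,\psi(x_i)\qquad\text{for all } s .
\end{equation}

\subsection{Grouping the Rounds}

For $\ell=0,\dots,R-1$, cut $[T]$ into consecutive \emph{intervals of level $\ell$}, each of length $nD^{12(R-\ell)}$. The only interval of level $0$ is $[T]$. An interval of level $\ell<R-1$ is the union of $D^{12}$ intervals of level $\ell+1$, called its \emph{children}. Let $I_\ell(t)$ be the interval of level $\ell$ that contains $t$, and let $M=\lceil4e^{K/D}\ln T\rceil$.

\begin{proposition}[Lists of Approximate Certificates]\label{prop:lists}
There is a randomized online procedure that reads only the instances and runs in time $\poly(2^b,T)$. For every interval $Q$ of level at least $1$, it outputs a list $\Lst_Q$ of $M$ functions $\F_2^n\to\Real$ before $Q$ begins, and it selects one $f_Q\in\Lst_Q$ when $Q$ ends. Each function can be evaluated in time $\poly(T)$. For every fixed $x_1,\dots,x_T$, the following hold with probability at least $1-2/T$.
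\begin{enumerate}
\item[(a)] For every such $Q$ there is a certificate $\psi_Q$ with $\sum_{t\in Q}|f_Q(x_t)-\psi_Q(x_t)|\le 6|Q|/D$.
\item[(b)] For every interval $I$ of level $\ell\le R-2$, the set $A_I=\{t\in I: f_{I_{\ell+1}(t)}(x_t)<r^{\ell+1}\}$ satisfies
\[
\Big\|\sum_{t\in A_I}\chi_{x_t}\Big\|\le 3r^{\ell+1}|I| .
\]
\end{enumerate}
\end{proposition}

We prove this in Section~\ref{sec:lists}. For the interval $[T]$ we set $f_{[T]}=\psi_{[T]}=1$.

\paragraph{The Ideal Forecast.}
Suppose for the moment that all the selected functions were known in advance. For a round $t$, let $\ell$ be the largest level with $f_{I_\ell(t)}(x_t)\ge r^\ell$. \emph{Assign} $t$ to the interval $I=I_\ell(t)$, and give it the weight $w_t=1/f_I(x_t)\in(0,r^{-\ell}]$. Let $C_I$ be the set of rounds assigned to $I$; these sets partition $[T]$. For $t\in C_I$ define
\begin{equation}\label{eq:ideal}
F_t=\sum_{t'\in C_I,\ t'<t}z_{t'}w_{t'}\chi_{x_{t'}},\qquad
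g_t^\circ=\frac{U_\lambda(F_t+w_t\chi_{x_t})-U_\lambda(F_t-w_t\chi_{x_t})}2,\qquad \lambda=\frac{|I|}r .
\end{equation}
By Lemma~\ref{lem:norm}, $|g_t^\circ|\le D$.

The only inputs to \eqref{eq:ideal} that are unavailable in round $t$ are the functions selected for the unfinished intervals $I_1(t),\dots,I_{R-1}(t)$. Algorithm~\ref{alg:weak} tries all possibilities and aggregates them by exponential weights. We use the following standard bound \cite[Theorem 2.2]{CBL}. With $N$ experts, $m$ rounds and arbitrary gains in $[-D,D]$, the exponentially weighted average gains at least as much as the best expert, minus $D\sqrt{2m\ln N}$.

\begin{algorithm}[H]
\caption{Weak Learner for Parities}\label{alg:weak}
\begin{algorithmic}[1]
\STATE Run the procedure of Proposition~\ref{prop:lists} on the instances as they arrive.
\FOR{$t=1,\dots,T$}
\STATE If $t$ begins an interval of level $R-1$, restart exponential weights with one expert for each tuple in $\Lst_{I_1(t)}\times\dots\times\Lst_{I_{R-1}(t)}$.
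\FOR{each expert $e$}
\STATE Compute the assignments and weights of rounds $1,\dots,t$, using the selected functions for finished intervals and the tuple $e$ for unfinished ones.
\STATE Estimate $\|F_t\pm w_t\chi_{x_t}\|^K$ by Lemma~\ref{lem:estimate}, with $\tau=(3r^2)^{-K}T^{-3}$ and fresh coins. Replace negative estimates by $0$.
\STATE Substitute the estimates in \eqref{eq:ideal} and truncate the result to $[-D,D]$. Call it $g_t^e$.
\ENDFOR
\STATE Output the weighted average $g_t$ of the $g_t^e$. Receive $z_t$, and give each expert $e$ the gain $z_tg_t^e$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Proposition~\ref{prop:weak}}

Fix the instances, and condition on coins of the list procedure for which (a) and (b) hold. This fixes the selected functions, the sets $C_I$ and the weights. We first bound the linear regret of the ideal forecast, and then the losses from estimation and aggregation.

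\paragraph{The ideal forecast.}
Fix an interval $I$ and let $\lambda=|I|/r$. For $t\in C_I$, convexity and Lemma~\ref{lem:norm}(iii) give
\begin{align*}
U_\lambda(F_t+z_tw_t\chi_{x_t})
&\le \frac{1+z_t}2\,U_\lambda(F_t+w_t\chi_{x_t})+\frac{1-z_t}2\,U_\lambda(F_t-w_t\chi_{x_t})\\
&\le U_\lambda(F_t)+z_tg_t^\circ+\frac{KD^2}{2\lambda}.
\end{align*}
Sum over $C_I$, and use $U_\lambda(0)=\lambda$ and $|I|KD^2/\lambda=rKD^2\le nD^4\le|I|/r$. For every $s$ we get
\begin{align*}
\sum_{t\in C_I}z_tg_t^\circ
&\ge\Big\|\sum_{t\in C_I}z_tw_t\chi_{x_t}\Big\|-\frac{2|I|}r\\
&\ge\sum_{t\in C_I}z_t\chi_s(x_t)\,w_t\psi_I(x_t)-\frac{2|I|}r \tag{by \eqref{eq:cert}}\\
&\ge\sum_{t\in C_I}z_t\chi_s(x_t)-\frac{8|I|}r . \tag{by (a)}
\end{align*}
The last step uses $|w_t\psi_I(x_t)-1|=w_t|\psi_I(x_t)-f_I(x_t)|$, together with $w_t\le1$ and $D\ge r$. The lengths of all intervals add up to $RT$, so
\begin{equation}\label{eq:idealregret}
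\sum_{t=1}^Tz_tg_t^\circ\ \ge\ \max_s\sum_{t=1}^Tz_t\chi_s(x_t)-\frac{8RT}r .
\end{equation}

\paragraph{Estimation.}
Let $I$ have level $\ell$. We claim that $\|\sum_{t\in C_I}\chi_{x_t}\|\le3r^{\ell+1}|I|$. If $\ell\le R-2$, then $C_I\subseteq A_I$ by the maximality of the assigned level, and the claim follows from (b) and Lemma~\ref{lem:norm}(ii). If $\ell=R-1$, it follows from $\|\chi_x\|\le D=r^{\ell+1}$. Since the weights in $C_I$ are at most $r^{-\ell}$, Lemma~\ref{lem:norm}(ii) now gives
\[
\big\|(F_t\pm w_t\chi_{x_t})^+\big\|\ \le\ 3r|I|\ =\ 3r^2\lambda\qquad(t\in C_I).
\]
In each interval of level $R-1$, one expert holds the functions that are eventually selected. Call it the \emph{correct} expert. The correct experts make $2T$ estimates in total. With probability at least $1-2T\tau\ge1-1/T$, each of them has error at most $\tau(3r^2\lambda)^K\le\lambda^K/T$. The map $\phi\mapsto(\phi+\lambda^K)^{1/K}$ is $\lambda^{1-K}$-Lipschitz on $[0,\infty)$. Thus in every round the correct expert is within $\lambda/T\le1/r$ of $g_t^\circ$. This costs at most $T/r$ in total.

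\paragraph{Aggregation.}
We have $M\le5e^{K/D}\ln T$ and $\ln T\le RT^{1/R}$. Using $5R\le r\le D$ and \eqref{eq:params}, the number of experts is
\[
N\ \le\ M^R\ \le\ e^K(5R)^RT\ \le\ 2^bD^2T\ \le\ 2^bT^2 .
\]
Hence $\ln N\le n+2\ln n+24R\ln D\le6nD^2$. On an interval of length $m=nD^{12}$, exponential weights loses at most $D\sqrt{2m\ln N}\le\sqrt{12}\,m/D^4\le m/r$ against the correct expert. Together with \eqref{eq:idealregret}, this gives linear regret $(8R+2)T/r\le9RT/r$. The total failure probability is at most $3/T$.

\paragraph{Running time.}
There are at most $2^bT^2$ experts, and $1/\tau\le r^{3K}T^3\le(2^bDT)^3$ by \eqref{eq:params}. The time bound of Lemma~\ref{lem:estimate} holds on every input, including those formed by incorrect experts. The total time is $\poly(2^b,T)$, and $b\le 2n/a$. \qed

\section{Guessing Certificates in Advance}\label{sec:lists}

This section proves Proposition~\ref{prop:lists}. Our certificates are gradients of the norm. A gradient is an average of characters under a distribution that we can sample. The next child changes this distribution by only a subexponential factor at typical points, so repeated sampling from the old distribution eventually imitates the new one.

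\subsection{Gradients and the Procedure}

For $B\neq0$ and $s$ with $B(s)\ne0$, define
\[
\pi_B(s)=\prod_{j=1}^a\Big(\frac{N_{j-1}[B](s)}{N_j[B](s)}\Big)^{p_j},\qquad \kappa_B(s)=\frac{\|B\|}{B(s)},
\]
and let $\pi_B(s)=0$ if $B(s)=0$. Then $\pi_B$ is a probability distribution, and its $j$-th factor is the conditional probability of $s_j$ given $s_{j+1},\dots,s_a$. Put
\[
\psi_B(x)=\E_{s\sim\pi_B}\big[\kappa_B(s)\chi_s(x)\big],\qquad \Delta_B(x)=\|B+\chi_x\|-\|B\| .
\]
The next two lemmas are proved in the Appendix and in Section~\ref{sec:compute}, respectively.

\begin{lemma}\label{lem:gradient}
For $B\ne0$, the function $\psi_B$ is a certificate and $\E_{\pi_B}[\kappa_B^2]\le D^2$. Moreover, $|\Delta_B(x)-\psi_B(x)|\le KD^2/\|B\|$ for all $x$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Given an expression $B=B^+\ne0$ with at most $T+1$ terms, one can sample from $\pi_B$ within total variation distance $\tau$ in time $\poly(2^b,T,1/\tau)$.
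\end{lemma}

We run Algorithm~\ref{alg:lists} separately on every interval $I$ of level $\ell\le R-2$. All of its norm estimates are made with additive error $1/(2D)$. The expressions involved have nonnegative coefficients and norm at most $T^2$, so Lemma~\ref{lem:estimate} achieves this with $1/\tau=\poly(T)$. The constant $\|\chi_0\|=\prod_j2^{b_j/p_j}$ is known exactly.

\begin{algorithm}[H]
\caption{Lists for the Children of an Interval $I$ of Level $\ell$}\label{alg:lists}
\begin{algorithmic}[1]
\STATE Set $L=r^{\ell+1}$, $q=D^5$ and $B=|I|\,\chi_0/\|\chi_0\|$.
\FOR{each child $Q$ of $I$, in order}
\STATE Before $Q$ begins, compute an estimate $\nu$ of $\|B\|$. Let $\Lst_Q$ consist of $M$ independent copies of
\[
f=\frac1q\sum_{i=1}^q\frac{\nu}{B(s^{(i)})}\,\chi_{s^{(i)}},\qquad s^{(1)},\dots,s^{(q)}\sim\pi_B\text{ independently}.
\]
\STATE Wait until $Q$ ends.
\REPEAT
\STATE For every $t\in Q$, compute an estimate $d_t$ of $\Delta_B(x_t)$.
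\STATE If some $t\in Q$ is not yet absorbed and has $d_t\le2L$, \emph{absorb} one such $t$: set $B\leftarrow B+\chi_{x_t}$.
\UNTIL{a pass absorbs nothing}
\STATE Select $f_Q\in\Lst_Q$ minimizing $\sum_{t\in Q}|f_Q(x_t)-d_t|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 uses the sampler of Lemma~\ref{lem:sample}. If it returns a point with $B(s)=0$, the corresponding term is dropped.

\subsection{Proof of Proposition~\ref{prop:lists}}

The procedure makes $\poly(T,M)$ calls to the estimator and the sampler, and $M\le2^bT^2$. Take their parameter $\tau$ to be a sufficiently small inverse polynomial in $T$ and $M$. The running time is then $\poly(2^b,T)$. At a total cost of $1/T$ in probability, we may assume that the samples are exact and that all estimates are accurate. The evolution of $B$ does not depend on the lists, so we may condition on the coins of the estimator.

\paragraph{Part (a).}
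Fix a child $Q$ of $I$. Let $B$ be the expression before $Q$, let $B'$ be the expression after it, and take $\psi_Q=\psi_{B'}$. Lemma~\ref{lem:norm}(ii) gives $\|B'\|\ge|I|$. Therefore
\[
\|B'-B\|\le D|Q|=D^{-11}|I|\le D^{-11}\|B'\|,\qquad \big|\nu-\|B'\|\big|\le2D^{-11}\|B'\| .
\]
By Lemma~\ref{lem:guess} below, each member of $\Lst_Q$ independently satisfies
\[
\sum_{t\in Q}|f(x_t)-\psi_Q(x_t)|\le2|Q|/D
\]
with probability at least $\frac12e^{-K/D}$. By the choice of $M$, some member does so, except with probability $T^{-2}$. There are at most $T$ intervals, so with probability at least $1-1/T$ this happens for all of them.

Let $d_t$ denote the estimates of the last pass. By Lemma~\ref{lem:gradient} and \eqref{eq:params},
\[
|d_t-\psi_Q(x_t)|\le 1/D+KD^2/|I|\le2/D .
\]
The selection rule now gives
\begin{equation}\label{eq:select}
\sum_{t\in Q}|f_Q(x_t)-d_t|\le4|Q|/D ,
\end{equation}
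and (a) follows from the triangle inequality.

\paragraph{Part (b).}
Initially $\|B\|=|I|$, and each absorbed round raises $\|B\|$ by at most $2L+1$. By Lemma~\ref{lem:norm}(ii), the sum of $\chi_{x_t}$ over the absorbed rounds of $A_I$ has norm at most $(2L+2)|I|$. A round $t\in A_I\cap Q$ that is not absorbed has $d_t>2L$ and $f_Q(x_t)<L$, so it contributes at least $1$ to \eqref{eq:select}. There are thus at most $4|I|/D$ such rounds in $I$, and each adds at most $D$ to the norm. The total is at most $(2L+6)|I|\le3L|I|$. \qed

\medskip
We now supply the lemma used in part (a).

\begin{lemma}\label{lem:guess}
Suppose that $B'\ne0$, that $\|B'-B\|\le D^{-11}\|B'\|$, and that $|\nu-\|B'\||\le2D^{-11}\|B'\|$. Fix points $(x_t)_{t\in Q}$, and draw $f$ as in line 3 of Algorithm~\ref{alg:lists}. With probability at least $\frac12e^{-K/D}$,
\[
\frac1{|Q|}\sum_{t\in Q}|f(x_t)-\psi_{B'}(x_t)|\le\frac2D .
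\]
\end{lemma}

\begin{proof}
For a tuple $(s^{(1)},\dots,s^{(q)})$ in the support of $B'$, let $f'=\frac1q\sum_i\kappa_{B'}(s^{(i)})\chi_{s^{(i)}}$. Call the tuple \emph{good} if
\[
\frac1{|Q|}\sum_{t\in Q}|f'(x_t)-\psi_{B'}(x_t)|\le\frac1D
\qquad\text{and}\qquad \max_i|\kappa_{B'}(s^{(i)})|\le D^4 .
\]
Suppose first that the tuple is drawn from $\pi_{B'}^q$. By Lemma~\ref{lem:gradient}, $f'(x)$ has mean $\psi_{B'}(x)$ and standard deviation at most $D/\sqrt q\le1/(4D)$. By Markov's inequality, the first condition fails with probability at most $1/4$. The second fails with probability at most $qD^2/D^8\le1/4$. Hence the good tuples have probability at least $1/2$ under $\pi_{B'}^q$.

Next we change the measure. Let $\zeta=D^{-7}$, and consider $s$ with $|\kappa_{B'}(s)|\le D^4$. For every $j$,
\[
\big|N_j[B](s)-N_j[B'](s)\big|\ \le\ \|B-B'\|\ \le\ \zeta|B'(s)|\ \le\ \zeta N_j[B'](s).
\]
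Since $\sum_{j\ge1}p_j\le2K$, it follows that
\[
\frac{\pi_B(s)}{\pi_{B'}(s)}\ \ge\ \Big(\frac{1-\zeta}{1+\zeta}\Big)^{2K}\ \ge\ e^{-6\zeta K}.
\]
Under $\pi_B^q$, the good tuples therefore have probability at least $\frac12e^{-6\zeta Kq}=\frac12e^{-6K/D^2}\ge\frac12e^{-K/D}$.

Finally, such an $s$ also satisfies $|B(s)-B'(s)|\le\zeta|B'(s)|$. With the assumption on $\nu$, this gives $|\nu/B(s)-\kappa_{B'}(s)|\le2\zeta D^4\le1/D$. So $\|f-f'\|_\infty\le1/D$ for every good tuple.
\end{proof}

\section{Computing the Norm by Elimination}\label{sec:compute}

The estimator alternates two operations on expressions.

\paragraph{Elimination.}
For $P=\sum_i\alpha_i\chi_{x_i}$, orthogonality of characters gives
\[
S_jP\ :=\ \sum_{s_j}P^2\ =\ 2^{b_j}\sum_{i,i':\ x_i,\,x_{i'}\text{ agree on block }j}\alpha_i\alpha_{i'}\,\chi_{x_i+x_{i'}} .
\]
This is the step of \cite{BKW}: vectors that agree on a block are added, which cancels that block. Note that $(S_jP)^+=S_j(P^+)$.

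\paragraph{Sparsification.}
Let $W=\sum_i|\alpha_i|=P^+(0)$. Draw $m$ terms independently with probabilities $|\alpha_i|/W$, and give each the coefficient $\sign(\alpha_i)W/m$. Call the result $\tilde P$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{n+2}e^{-m\xi^2/2}$,
\begin{equation}\label{eq:sparse}
\|\tilde P-P\|_\infty\le\xi W\qquad\text{and}\qquad\|\tilde P^+-P^+\|_\infty\le\xi W .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Let $P_0$ be a sparsification of the expanded power $F^k$. Each of its terms is sampled by multiplying $k$ independently sampled terms of $F$, so the expansion is never written down. For $j\ge1$, let $P_j$ be a sparsification of $S_jP_{j-1}$. Take $\xi=\tau/(2^{b+1}3^a)$ and $m=O\big((n+\log(1/\tau))/\xi^2\big)$, so that \eqref{eq:sparse} holds in all $a+1$ steps with probability at least $1-\tau$. No intermediate expression has more than $m^2$ terms. Since $3^a$, $k$ and $n$ are at most $T$, the time is as claimed.

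For the analysis, assume by homogeneity that $\|F^+\|=1$. Then $\|F\|\le1$ by Lemma~\ref{lem:norm}(ii). Tracking the error in $\|\cdot\|_\infty$ could lose a factor $2^{\Omega(b)}$ at every step, so we track it in the part of the norm that remains to be computed. For a function $P$ of $s_{j+1},\dots,s_a$, let $\|P\|_{(j)}$ be the mixed norm with exponents $2,4,\dots,2^{a-j}$ on these blocks, with $s_{j+1}$ innermost. For $j=a$ it is the absolute value. Then
\begin{gather*}
\|P\|_\infty\le\|P\|_{(j)}\le2^b\|P\|_\infty,\qquad \|G_j[H]\|_{(j)}=\|H\|^{p_j}\ \text{ for every }H,\\
\Big\|\sum_{s_j}PP'\Big\|_{(j)}\le\|P\|_{(j-1)}\|P'\|_{(j-1)} .
\end{gather*}
The first fact uses $\frac12+\frac14+\dots\le1$, and the second follows from \eqref{eq:G}. The third, for functions $P,P'$ of $s_j,\dots,s_a$, is Cauchy--Schwarz applied to each block in turn.

Let $e_j$ be the larger of $\|P_j-G_j[F]\|_{(j)}$ and $\|P_j^+-G_j[F^+]\|_{(j)}$. We show by induction that
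\[
e_j\ \le\ (2\cdot3^j-1)\,2^b\xi ,
\]
which is at most $\tau$ and so proves the lemma. For $j=0$ we have $W=F^+(0)^k\le1$, and hence $e_0\le2^b\xi$. For $j\ge1$, factoring the difference of squares gives
\[
\|S_jP_{j-1}-G_j[F]\|_{(j)}\ \le\ e_{j-1}(2+e_{j-1})\ \le\ 3e_{j-1}\ \le\ 1 .
\]
The same bound holds for $\|S_j(P_{j-1}^+)-G_j[F^+]\|_{(j)}$. In particular, the expression $S_jP_{j-1}$ has total weight $W\le G_j[F^+](0)+1\le2$. By \eqref{eq:sparse}, $e_j\le3e_{j-1}+2^{b+1}\xi$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Assume by homogeneity that $\|B\|=1$, and write $G_j=G_j[B]$, so that $|G_j|\le1$. Let $\gamma=\tau/(5a2^b)$, and apply Lemma~\ref{lem:estimate} with parameter $\gamma^2$. For $j=a,\dots,1$, enumerate the values of $s_j$ and draw one with probability proportional to $P_{j-1}(s_j,\dots,s_a)^2$. If all these numbers vanish, choose arbitrarily.

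Under $\pi_B$, the conditional probability of $s_j$ is $G_{j-1}^2/G_j$. Except with probability $a2^b\gamma$, all $a$ blocks drawn under $\pi_B$ have conditional probability at least $\gamma$. In that case $G_{j-1}^2\ge\gamma G_j$ for all $j$. Since $G_a=1$, it follows that $G_j\ge\gamma$ for all $j\ge1$.

Suppose the estimates are accurate, so that $\sum_{s_j}|P_{j-1}^2-G_{j-1}^2|\le3\cdot2^b\gamma^2$. Wherever $G_j\ge\gamma$, the two conditional laws of $s_j$ are then within total variation distance $3\cdot2^b\gamma$. Couple the two samplers block by block. They disagree with probability at most $\gamma^2+a2^b\gamma+3a2^b\gamma\le\tau$.
\end{proof}

\section{Discussion}

The classical subexponential running times for noisy parities can be attained, up to constants in the exponent, with no stochastic assumption on the instances or the labels. We have not optimized these constants. Our learner is improper, and its only memory bound is its running time. It remains open whether regret $\poly(n)\,T^{1-c}$ is possible in time $2^{o(n)}\poly(T)$ for a fixed $c>0$. Theorem~\ref{thm:main} gives time $2^{\delta n}\poly(T)$ for every $\delta>0$, but with $c=2^{-O(1/\delta)}$.

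\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:norm}}

(i) A nesting of $\ell_p$ norms is a norm, and it is monotone in $|F|$. A translation only permutes the values of each block. The lower bound is $N_0\le N_a$. The upper bound follows from $\|\chi_0\|=\prod_j2^{b_j/p_j}\le2^{b/k}\le D$.

(ii) By \eqref{eq:G}, $\|F\|^K$ is obtained from $F=\sum_i\alpha_i\chi_{x_i}$ by products and by sums over blocks. A product of characters is a character. Summing a character over block $j$ multiplies it by $2^{b_j}$ or by $0$. Hence $\|F\|^K$ is a polynomial in the $\alpha_i$ with nonnegative coefficients.

(iii) The quantity $U_\lambda(F)$ is the $\ell_K$ norm of the pair $(\|F\|,\lambda)$, which gives convexity and the Lipschitz bound. Let $\sigma$ be a uniform sign. The two-point hypercontractive inequality \cite{Bonami} states that $(\E|u+\sigma v|^K)^{1/K}\le(u^2+(K-1)v^2)^{1/2}$ for real $u,v$ and $K\ge2$. Thus
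\[
\big(\E\|F+\sigma H\|^K\big)^{1/K}\le\big\|(\E|F+\sigma H|^K)^{1/K}\big\|\le\big\|(F^2+KH^2)^{1/2}\big\|\le\big(\|F\|^2+K\|H\|^2\big)^{1/2}.
\]
The first step applies Minkowski's integral inequality to each block, using $K\ge p_j$. The last step is the triangle inequality for the mixed norm with exponents $p_j/2\ge1$. By Jensen's inequality and the triangle inequality in $\ell_{K/2}$,
\[
\big(\E\,U_\lambda(F+\sigma H)\big)^2\le\Big(\big(\|F\|^2+K\|H\|^2\big)^{K/2}+\lambda^K\Big)^{2/K}\le U_\lambda(F)^2+K\|H\|^2 .
\]
The claim follows from $\sqrt{u^2+v}\le u+v/(2u)$, valid for $u>0$ and $v\ge0$. \qed

\subsection*{Proof of Lemma~\ref{lem:gradient}}

Write $G_j=G_j[B]$ and $N_j=N_j[B]$. Since $\|B\|^K=G_a$ is a polynomial in the values of $B$, the norm is differentiable at $B\ne0$. The chain rule and the definition of $\pi_B$ give
\[
\frac{\partial G_a}{\partial B(s)}=K\,B(s)^{2k-1}\prod_{j=1}^{a-1}G_j(s),
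\qquad
\pi_B(s)=\frac{B(s)^{2k}}{G_a}\prod_{j=1}^{a-1}G_j(s).
\]
So $\partial\|B\|/\partial B(s)$ equals $\pi_B(s)\kappa_B(s)$ if $B(s)\ne0$, and it equals $0$ otherwise. The derivative of the norm at $B$ in the direction $F=\sum_i\alpha_i\chi_{x_i}$ is therefore $\sum_i\alpha_i\psi_B(x_i)$. By the triangle inequality this is at most $\|F\|$, so $\psi_B$ is a certificate.

For the second moment, write $\kappa_B^2=\prod_j(N_j/N_{j-1})^2$. The $j$-th factor depends only on $s_j,\dots,s_a$. Fix $s_{j+1},\dots,s_a$, and let $\mu(s_j)=(N_{j-1}/N_j)^{p_j}$ be the conditional law of $s_j$. By concavity, the conditional mean of the $j$-th factor is
\[
\sum_{s_j:\ \mu(s_j)>0}\mu(s_j)^{1-2/p_j}\ \le\ 2^{2b/p_j}.
\]
Averaging over $s_1$, then $s_2$, and so on gives $\E_{\pi_B}[\kappa_B^2]\le2^{2b/k}\le D^2$.

Finally, convexity gives $\|B\pm\chi_x\|\ge\|B\|\pm\psi_B(x)$. Lemma~\ref{lem:norm}(iii) with $\lambda=0$ gives
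\[
\|B+\chi_x\|+\|B-\chi_x\|\le2\|B\|+KD^2/\|B\| .
\]
Together these yield $\psi_B(x)\le\Delta_B(x)\le\psi_B(x)+KD^2/\|B\|$. \qed

\end{document}
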